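# THE EXACT ROSENTHAL BOUND FOR THE FORM $\sum_{i<j}X_iX_j$ IN SYMMETRIC RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Running head:** The exact Rosenthal bound for a bilinear form

**Abstract.** For every real $t>2$ we find the supremum of $E|\sum_{i<j}X_iX_j|^t$ over all finite sequences of independent symmetric random variables with given $\sum EX_i^2$ and $\sum E|X_i|^t$. The number of variables is arbitrary and their distributions may differ. This yields the best constant in the corresponding analogue of Rosenthal's inequality, which was known for a fixed number of identically distributed variables. The proof rests on two comparison theorems for this form: an inequality for accompanying Poisson laws when $t\ge4$, and an exact Khintchine-type inequality when $t\ge2$.

**1. Introduction.** For sums of independent random variables (r.v.'s), the inequality of Rosenthal (1970) is known in an exact form. Let $t>2$ and $A,B>0$. Denote by $M_1(A,B)$ the class of all finite sequences $X=(X_1,\dots,X_n)$, $n\ge1$, of independent symmetric r.v.'s such that

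$$\sum_{i=1}^n EX_i^2=A,\qquad \sum_{i=1}^nE|X_i|^t=B.$$

Let $M_2(A,B)$ be the class obtained on replacing both equality signs by $\le$. Set

$$c=(B/A)^{1/(t-2)},\qquad \lambda=A/c^2,$$

so that $A=\lambda c^2$ and $B=\lambda c^t$. Throughout, $Z$ is a standard normal r.v. and $\theta_1,\theta_2$ are independent Poisson r.v.'s with parameter $\lambda/2$. The following result is due to Utev (1985), Figiel et al. (1997) and Ibragimov and Sharakhmetov (1997).

**Theorem 1.** The supremum of $E|\sum X_i|^t$ over $M_2(A,B)$ equals $B+A^{t/2}E|Z|^t$ if $2<t<4$, and $c^tE|\theta_1-\theta_2|^t$ if $t\ge4$.

For mean zero summands the same problem was solved by Pinelis (2015) when $2<t\le3$ or $t\ge5$. The remaining exponents have been settled recently (see Chen et al. (2026) and the references therein).

Analogues of Rosenthal's inequality for symmetric statistics were obtained, among others, by Ibragimov and Sharakhmetov (1999) and Giné et al. (2000). The work closest to ours is Ibragimov, Sharakhmetov and Cecen (2001). It gives the supremum of $E|\sum_{i<j}X_iX_j|^t$ when the second and $t$th moments of *each* $X_i$ are prescribed, and hence the best Rosenthal constants for a fixed number of identically distributed symmetric r.v.'s. Extremal problems for sums of multilinear forms were studied further by de la Peña et al. (2003).

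These results leave open whether one gains by dividing the totals $A$ and $B$ unequally among the variables. For fixed $n$ one can gain (see Remark 1 below). We prove that when $n$ is free one cannot, for any real $t>2$, and so obtain the counterpart of Theorem 1 for the form $\sum_{i<j}X_iX_j$. To our knowledge this question has not been considered before. Forms with coefficients $u_iu_j$ are covered by rescaling the variables. General coefficients and higher orders are not treated.

For even integers $t$ one can expand the power, since all mixed moments are nonnegative. The difficulty lies in the other exponents. The classical comparisons of a sum with the normal law (Whittle (1960), Eaton (1970)) and with the accompanying Poisson law (Prokhorov (1962), Pinelis and Utev (1984), Utev (1985)) use a fourth derivative that is nonnegative at every point. For the bilinear form the corresponding derivatives change sign, however large $t$ is. We obtain the Poisson comparison by proving that the form is skewed to the right, which makes the derivative nonnegative on average. We obtain the normal comparison by proving that the solution of the equation of Stein (1972) has a convexity property which the moment function itself lacks.

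**2. Main results.** For a finite sequence $x=(x_1,\dots,x_n)$ and $z\in\mathbf R$ set

$$Q(x)=\sum_{1\le i<j\le n}x_ix_j,\qquad Q_z(x)=Q(x)+z\sum_{i=1}^nx_i,$$

empty sums being zero. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The r.v.'s $U,U_0,U_1,\dots$ take the values $\pm1$ with probability $1/2$ and are independent of each other and of all other r.v.'s.

**Theorem 2.** Let $A,B>0$ and $k=1,2$. If $2<t<4$, then

$$\sup_{X\in M_k(A,B)}E|Q(X)|^t=\frac{B^2}{2}+BA^{t/2}E|Z|^t+\Big(\frac A2\Big)^tE|Z^2-1|^t. \tag{1}$$

If $t\ge4$, then

$$\sup_{X\in M_k(A,B)}E|Q(X)|^t=\Big(\frac{c^2}2\Big)^tE\big|(\theta_1-\theta_2)^2-\theta_1-\theta_2\big|^t \tag{2}$$

and, more generally, for every $z\in\mathbf R$,

$$\sup_{X\in M_k(A,B)}E|Q_z(X)|^t=E\Big|\frac{c^2}2\big((\theta_1-\theta_2)^2-\theta_1-\theta_2\big)+zc(\theta_1-\theta_2)\Big|^t. \tag{3}$$

Each of these suprema is the limit, as $n\to\infty$, of the supremum over sequences of $n$ identically distributed r.v.'s in the same class.

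Dividing (3) by $z^t$ and letting $z\to\infty$, one recovers the upper bound in Theorem 1 for $t\ge4$.

**Theorem 3.** Let $t>2$. The least constant $C(t)$ such that

$$E\Big|\sum_{1\le i<j\le n}X_iX_j\Big|^t\le C(t)\max\Big(\Big(\sum_{i=1}^nE|X_i|^t\Big)^2,\Big(\sum_{i=1}^nEX_i^2\Big)^t\Big) \tag{4}$$

for all $n$ and all independent symmetric r.v.'s with finite $t$th moment is

$$C^*(t)=\tfrac12+E|Z|^t+2^{-t}E|Z^2-1|^t,\qquad 2<t<4,$$

$$C^*(t)=2^{-t}E\big|(\theta_1-\theta_2)^2-\theta_1-\theta_2\big|^t,\qquad t\ge4,$$

where $\theta_1,\theta_2$ have parameter $1/2$.

<u>Remark 1.</u> For identically distributed r.v.'s, (4) is inequality (11) of Ibragimov et al. (2001), and $C^*(t)$ is the limit of their constants $B_5^*(t,n)$. For fixed $n$ those constants may fail when the distributions differ. Indeed, let $t=4$, $n=3$ and $A=B=1$. Then

$$EQ(X)^4=\sum_{i<j}EX_i^4EX_j^4+6\sum_iEX_i^4\prod_{j\ne i}EX_j^2.$$

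This equals $1$ for identically distributed r.v.'s. It equals $413/400$ when the variances are $1/5,\,2/5,\,2/5$ and the fourth moments are $1/2,\,1/4,\,1/4$.

Theorem 2 is derived from the next two results. Given $X=(X_1,\dots,X_n)$, let $X^*$ be the random finite sequence consisting of $N_i$ copies of $X_i$, $i=1,\dots,n$. Here the $N_i$ are Poisson r.v.'s with parameter $1$, and all the counts and copies are independent.

**Theorem 4.** Let $f(x)=|x|^t$ with $t\ge4$, or $f(x)=(x-h)_+^t$ with $t\ge3$ and $h\ge0$. If $X_1,\dots,X_n$ are independent symmetric r.v.'s with finite $t$th moment, then for every $z\in\mathbf R$

$$Ef(Q_z(X))\le Ef(Q_z(X^*)).$$

**Theorem 5.** If $t\ge2$ and $\sum_{i=1}^na_i^2=1$, then

$$E\Big|\Big(\sum_{i=1}^na_iU_i\Big)^2-1\Big|^t\le E|Z^2-1|^t. \tag{5}$$

<u>Remark 2.</u> The bound (5) is exact by the central limit theorem. It is a quadratic counterpart of the inequality of Haagerup (1981). Integer moments of the same form were studied by Skorski and Temperoni (2023). Inequality (5) does not extend to all convex functions: for $t=1$ and $a_1=a_2=2^{-1/2}$ its left side is $1$, whereas $E|Z^2-1|=(8/(\pi e))^{1/2}<1$.

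The proof of Theorem 4 depends on the following skewness property.

**Theorem 6.** If $s\ge2$ and $X_1,\dots,X_n$ are independent symmetric r.v.'s, then

$$EQ(X)_-^s\le EQ(X)_+^s.$$

Another expression of this skewness is the inequality $P(Q(X)\le0)\ge1/2$, which is Tomaszewski's conjecture, proved by Keller and Klein (2022). We do not use it.

**3. Preliminaries.** The first lemma collects the known results that we need. Parts (a) and (b) are contained in relation (2) and Lemma 3 of Ibragimov et al. (2001), in the numbering of the arXiv version. Part (b) goes back to Utev (1985), and part (c) is due to Haagerup (1981).

**Lemma 1.** (a) Let $2<t<4$, and let $X_1,\dots,X_n$ be independent symmetric r.v.'s with $EX_i^2=a_i^2$, $a_i\ge0$, and $r_i=E|X_i|^t-a_i^t<\infty$. Then

$$E|Q(X)|^t\le\sum_{i<j}r_ir_j+\sum_ir_iE\Big|\sum_{j\ne i}a_jU_j\Big|^t+E|Q(a_1U_1,\dots,a_nU_n)|^t. \tag{6}$$

(b) Let $t\ge4$, $c>0$, $0<p\le1$, and let $\xi$ be a symmetric r.v. with $E\xi^2\le pc^2$ and $E|\xi|^t\le pc^t$. Then for all $u,v\in\mathbf R$

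$$E|u\xi+v|^t\le(1-p)|v|^t+pE|ucU+v|^t.$$

(c) If $t\ge2$, then $E|\sum a_iU_i|^t\le(\sum a_i^2)^{t/2}E|Z|^t$ for all real $a_i$.

In Lemmas 2 and 3 we assume that $s\ge2$, $a=a_1\ge\dots\ge a_n\ge0$ and $\sum a_i^2=1$, and we set

$$T=\sum_{i=2}^na_iU_i,\qquad S=aU_1+T,\qquad Y=S^2-1=2Q(a_1U_1,\dots,a_nU_n).$$

**Lemma 2.** If $a^2\ge1/2$, then $EY_-^s\le EY_+^s$.

Proof. Let $\tau=(1-a^2)^{1/2}\le a$ and $D=(T^2-\tau^2)/2$. Then $Y/2=aU_1T+D$ and $ED=0$. The function $\psi(x)=x_+^s-x_-^s$ is odd, and $\psi'(x)=s|x|^{s-1}$ is convex. We have

$$E(\psi(Y/2)\mid T)=\frac{\psi(a|T|+D)-\psi(a|T|-D)}2=DI,\qquad I=\frac12\int_{-1}^1\psi'(a|T|+vD)\,dv.$$

If $|T|\ge\tau$, then $D\ge0$, and $I\ge\psi'(a|T|)\ge\psi'(a\tau)$ by convexity.

If $|T|<\tau$, then $D<0$ and $|D|\le\tau(\tau-|T|)\le a(\tau-|T|)$. Hence $\big|a|T|+vD\big|\le a\tau$ for $|v|\le1$, and $I\le\psi'(a\tau)$.

In both cases $DI\ge D\psi'(a\tau)$. Taking expectations gives $E\psi(Y/2)\ge0$. ∎

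**Lemma 3.** If $a^2\le1/2$, then $EY_-^s\le EY_+^s$.

Proof. Set

$$k(x)=(1-x^2)_++(1-x^2)_+^2,\qquad \bar k(y)=\tfrac12\big(k(y+a)+k(y-a)\big).$$

If $|y|\ge1-a$, one of the terms in $\bar k(y)$ vanishes, so $\bar k(y)\le1$. If $|y|\le1-a$, then

$$\bar k(y)=k(a)+(6a^2-3)y^2+y^4.$$

This is convex in $y^2$, so it does not exceed $\max(k(a),\bar k(1-a))\le\max(k(a),1)$. Since $k(a)=(1-a^2)(2-a^2)$ and $a^2\le1/2$, we conclude that $\bar k\le2(1-a^2)$ everywhere. Consequently,

$$EY_-+EY_-^2=Ek(S)=E\bar k(T)\le2(1-a^2)\le2\Big(1-\sum a_i^4\Big)=EY^2.$$

As $EY=0$, this means that $EY_+^2\ge EY_-=EY_+$. By Bernoulli's inequality, $y^s\ge y+(s-1)(y^2-y)$ for $y\ge0$. Using also $Y_-\le1$, we obtain

$$EY_+^s\ge EY_+=EY_-\ge EY_-^s. \qquad ∎$$

**Lemma 4.** Let $w=(w_1,\dots,w_m)\in\mathbf R^m$, $m\ge0$, and $F=Q(w,u,v)$. For $f\in C^4(\mathbf R)$ set

$$H_f(w,u,v)=\frac{\partial^4}{\partial u^2\partial v^2}f(F).$$

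(a) If $f$ vanishes on $(-\infty,0]$ and $f'',f''',f^{(4)}\ge0$, then $H_f\ge0$.

(b) If $f(x)=|x|^t$, $t\ge4$, then

$$H_f\ge t(t-1)^2\Big(tF_+^{t-2}-\frac2{t-3}F_-^{t-2}\Big).$$

Proof. Let $L=\sum w_i$ and $R=(L+u)(L+v)$. Since $F=Q(w)+L(u+v)+uv$, we have

$$H_f=f^{(4)}(F)R^2+4f'''(F)R+2f''(F), \tag{7}$$

$$R-F=\tfrac12\Big(L^2+\sum w_i^2\Big)\ge0.$$

In case (a), $H_f=0$ when $F\le0$, and all terms in (7) are nonnegative when $F>0$.

In case (b), with $|F|^0=1$,

$$H_f=t(t-1)|F|^{t-4}\big[(t-2)(t-3)R^2+4(t-2)RF+2F^2\big].$$

If $F\ge0$, the bracket is at least its value at $R=F$, which is $t(t-1)F^2$. If $F<0$, the bracket is at least its minimum over all real $R$, which is $-2(t-1)F^2/(t-3)$. ∎

**Lemma 5.** Let $t>2$, $\varphi(x)=|x^2-1|^t$, $\mu=E\varphi(Z)$ and

$$g(x)=e^{x^2/2}\int_0^x(\mu-\varphi(y))e^{-y^2/2}\,dy.$$

Then

$$xg(x)-g'(x)=\varphi(x)-\mu, \tag{8}$$

and $g'$ is convex on $\mathbf R$.

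Proof. Equation (8) follows by differentiation. The function $\varphi$ is even and of class $C^2$, so $g$ is odd and of class $C^3$. It therefore suffices to show that $g'''(x)\ge0$ for $x\ge0$.

By Hölder's inequality,

$$2=E(Z^2-1)^2\le\big(E|Z^2-1|\big)^{(t-2)/(t-1)}\mu^{1/(t-1)}.$$

Since $E|Z^2-1|=(8/(\pi e))^{1/2}<1$, we get $\mu\ge2^{t-1}$. In particular,

$$\mu\ge t\ \text{ for } t>2,\qquad \mu\ge t+1\ \text{ for } t\ge3. \tag{9}$$

*Let $0\le x\le1$.* Differentiating (8) twice, we find

$$g'''=(x^3+3x)g+(x^2+2)(\mu-\varphi)-x\varphi'-\varphi''. \tag{10}$$

On $[0,1]$ we have $\varphi'\le0$ and $\varphi\le(1-x^2)^2$, so that

$$\mu-\varphi\ge(\mu-2)+(1+2x^2-x^4).$$

The function $(1+2x^2-x^4)e^{-x^2/2}$ is the derivative of $(x+x^3)e^{-x^2/2}$, and $\mu\ge2$. Hence $g(x)\ge(\mu-1)x+x^3$. Substitution of these bounds in (10) gives

$$g'''(x)\ge2(\mu-1)+4\mu x^2+(\mu+2)x^4-\varphi''(x).$$

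Further,

$$\varphi''(x)\le4t(t-1)x^2(1-x^2)^{t-2}\le4tx^2+4t\kappa,$$

where

$$\kappa=\max_{0\le u\le1}(t-2)u(1-u)^{t-2}=\Big(1-\frac1{t-1}\Big)^{t-1}.$$

Since $\mu\ge t$, it follows that $g'''(x)\ge2(\mu-1)-4t\kappa$. The quantity $\kappa$ increases with $t$. If $t\le3$, then $\kappa\le1/4$, and (9) gives $g'''(x)\ge t-2>0$. If $t\ge3$, then $\kappa<1/e$, and (9) gives $g'''(x)\ge2t-4t/e>0$.

*Let $x>1$.* The integral defining $g$ vanishes when taken over $(0,\infty)$. Therefore

$$g(x)=\int_x^\infty(\varphi(y)-\mu)e^{(x^2-y^2)/2}\,dy=\int_0^\infty\rho(x^2+2u)e^{-u}\,du-\mu\int_0^\infty e^{-xu-u^2/2}\,du,$$

where $\rho(v)=(v-1)^tv^{-1/2}$. For $x>1$ both integrals may be differentiated under the integral sign. The second term, taken with its minus sign, has a positive third derivative. For the first, with $v=x^2+2u$,

$$\frac{\partial^3}{\partial x^3}\rho(x^2+2u)=4x\big(3\rho''(v)+2x^2\rho'''(v)\big).$$

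Because $0<x^2\le v$, the expression in parentheses is a convex combination of $3\rho''(v)$ and $3\rho''(v)+2v\rho'''(v)$. Writing $y=v-1>0$, we compute

$$\rho''(v)=y^{t-2}v^{-5/2}\Big[tv\big((t-1)v-y\big)+\tfrac34y^2\Big]>0,$$

$$3\rho''(v)+2v\rho'''(v)=y^{t-3}v^{-5/2}\Big[2t(t-1)(t-2)v^3+\tfrac32y^2(tv-y)\Big]>0.$$

Thus $g'''(x)>0$. ∎

**4. Proofs of the theorems.**

**Proof of Theorem 6.** Given $|X_1|,\dots,|X_n|$, the sequence $X$ is distributed as $(|X_1|U_1,\dots,|X_n|U_n)$. If all the $|X_i|$ vanish, both conditional moments are zero. Otherwise we rescale and reorder them and apply Lemma 2 or Lemma 3. Taking expectations completes the proof. ∎

**Proof of Theorem 4.** Let $W=(W_1,\dots,W_m)$, $m\ge0$, and let $W_1,\dots,W_m,\xi,\eta$ be independent symmetric r.v.'s with finite $t$th moment. We first show that

$$Ef(Q(W,\xi,\eta))-Ef(Q(W,\xi))-Ef(Q(W,\eta))+Ef(Q(W))\ge0. \tag{11}$$

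All four terms are finite. By conditioning, we may assume that the $|W_i|$ are constant and that $|\xi|=x$ and $|\eta|=y$ are constant.

Let $V_1,V_2$ have density $(1-|v|)_+$ and be independent of each other and of $W$. By Taylor's formula, for $\phi\in C^2(\mathbf R)$,

$$E\phi(xU)-\phi(0)=\frac{x^2}2E\phi''(xV_1).$$

We apply this in each of the last two arguments of $Q$. For $f\in C^4(\mathbf R)$ the left side of (11) then equals

$$\frac{x^2y^2}4\,EH_f(W,xV_1,yV_2). \tag{12}$$

Let $f=|\cdot|^t$, $t\ge4$. The r.v. $F=Q(W,xV_1,yV_2)$ is again the form $Q$ in independent symmetric r.v.'s, so Theorem 6 applies to it with $s=t-2\ge2$. Together with Lemma 4(b), this gives

$$EH_f\ge t(t-1)^2\Big(t-\frac2{t-3}\Big)EF_+^{t-2}\ge0,$$

and (11) follows.

Let $f=(\cdot-h)_+^t$, $t\ge3$, $h\ge0$. Then $f''$ is nonnegative, nondecreasing and convex. The convolution of $f$ with a smooth probability density supported in $[0,\delta]$ therefore satisfies the conditions of Lemma 4(a), and so it satisfies (11). After the conditioning all our r.v.'s are bounded, and letting $\delta\to0$ proves (11) for $f$.

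Now let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of $W$, and set

$$G(k)=Ef(Q(W,\xi_1,\dots,\xi_k)),\qquad k\ge0.$$

Inequality (11), with $(W,\xi_1,\dots,\xi_k)$ in place of $W$, shows that $G(k+2)-2G(k+1)+G(k)\ge0$. By Jensen's inequality, $G(1)\le EG(N)$ for a Poisson r.v. $N$ with parameter $1$. (This passage from convexity in the number of copies to the accompanying law is classical; see, e.g., Borisov (2003).)

Starting from $(zU_0,X_1,\dots,X_n)$, we apply this inequality to $X_1,\dots,X_n$ in turn, conditioning each time on the counts already introduced. We obtain

$$Ef(Q(zU_0,X))\le Ef(Q(zU_0,X^*)).$$

Since $X$ and $-X$ have the same distribution, $Q(zU_0,X)=Q(X)+zU_0\sum X_i$ is distributed as $Q_z(X)$. The same is true for $X^*$. ∎

<u>Remark 3.</u> For sums, the analogue of (11) with $f=|\cdot|^t$ holds for all $t\ge3$. For the bilinear form it fails at $t=3$. Take $W=(6U_1,U_2,U_3)$. The pair $(Q(W),(\sum W_i)^2)$ takes the values $(13,64)$, $(-11,16)$, $(-1,36)$ with probabilities $1/4,\,1/4,\,1/2$. Since $Q(W)\ne0$, formula (12) is valid for small $x,y$, and (7) gives $EH_f(W,0,0)=-66$.

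**Proof of Theorem 5.** For $t=2$ the left side of (5) equals $2-2\sum a_i^4\le2$. Let $t>2$, $S=\sum a_iU_i$ and $S_i=S-a_iU_i$, and let $\varphi,\mu,g$ be as in Lemma 5. Averaging over $U_i$ gives

$$Ea_iU_ig(S)=\frac{a_i^2}2E\int_{-1}^1g'(S_i+a_iv)\,dv.$$

This is the zero-bias identity (Goldstein and Reinert (1997)), which was applied to linear Khintchine inequalities by Barański et al. (2025). From (8) and $\sum a_i^2=1$ we get

$$E\varphi(S)-\mu=\sum_{i=1}^n\frac{a_i^2}2E\Big[\int_{-1}^1g'(S_i+a_iv)\,dv-g'(S_i+a_i)-g'(S_i-a_i)\Big].$$

Each bracket is nonpositive because $g'$ is convex. ∎

**Proof of Theorem 2.** It suffices to prove the upper bounds on $M_2(A,B)$ and to approach them, as $n\to\infty$, by $n$ identically distributed r.v.'s in $M_1(A,B)$.

*Let $2<t<4$* and $X\in M_2(A,B)$. In (6) we have $r_i\ge0$, $\sum r_i\le B$ and $\sum a_i^2\le A$. The first term on the right of (6) is therefore at most $B^2/2$. The second is at most $BA^{t/2}E|Z|^t$ by Lemma 1(c). The third is at most $(A/2)^tE|Z^2-1|^t$ by Theorem 5. This proves the upper bound in (1).

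For the lower bound we use the distributions from the proof of Lemma 5 in Ibragimov et al. (2001). Set $a=(A/n)^{1/2}$ and $r=B/n-a^t$, with $n$ so large that $r>0$. For $0<\delta<1$ define $d>a$ by $a^2\delta d^{t-2}=r+a^t\delta$. Let $X_1,\dots,X_n$ be independent symmetric r.v.'s with

$$P(|X_i|=a)=1-\delta,\qquad P(|X_i|=d)=a^2\delta/d^2,$$

and with the remaining mass at zero. Then $X\in M_1(A,B)$. As $\delta\to0$, we have $d\to\infty$ and $d^tP(|X_i|=d)\to r$.

Keep only the events on which at most two of the $|X_i|$ equal $d$ and all the others equal $a$. This gives

$$\liminf_{\delta\to0}E|Q(X)|^t\ge\binom n2r^2+nrE\Big|a\sum_{i=2}^nU_i\Big|^t+2^{-t}E\Big|\Big(a\sum_{i=1}^nU_i\Big)^2-A\Big|^t.$$

As $n\to\infty$, $nr\to B$. By the central limit theorem and Fatou's lemma, the lower limit of the last expression is at least the right side of (1).

*Let $t\ge4$* and $X\in M_2(A,B)$. Since (2) is the case $z=0$ of (3), we prove (3). Let $\xi_1,\xi_2,\dots$ be independent r.v.'s whose common distribution is the average of the distributions of $X_1,\dots,X_n$. For $j\ge0$ set

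$$m_j=E|Q_z(\xi_1,\dots,\xi_j)|^t,\qquad q_j=E|Q_z(cU_1,\dots,cU_j)|^t.$$

By superposition of Poisson processes, $X^*$ is distributed, up to the order of its terms, as $(\xi_1,\dots,\xi_\nu)$, where $\nu$ is an independent Poisson r.v. with parameter $n$. Theorem 4 gives

$$E|Q_z(X)|^t\le\sum_{j\ge0}e^{-n}\frac{n^j}{j!}m_j. \tag{13}$$

Take an integer $N\ge\max(n,\lambda)$ and set $p=\lambda/N$. Let $\eta_1,\dots,\eta_N$ be independent, each distributed as $\xi_1$ with probability $n/N$ and equal to zero otherwise. Then

$$E\eta_i^2\le A/N=pc^2,\qquad E|\eta_i|^t\le B/N=pc^t.$$

The function $Q_z$ is affine in each argument. By Lemma 1(b), its $t$th absolute moment does not decrease when the $\eta_i$ are replaced, one at a time, by independent r.v.'s $\zeta_i$ with $P(\zeta_i=\pm c)=p/2$ and $P(\zeta_i=0)=1-p$. Zero entries do not affect $Q_z$. Hence, with $\pi_{N,j}(\alpha)=\binom Nj(\alpha/N)^j(1-\alpha/N)^{N-j}$,

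$$\sum_{j=0}^N\pi_{N,j}(n)m_j\le E|Q_z(\zeta_1,\dots,\zeta_N)|^t=\sum_{j=0}^N\pi_{N,j}(\lambda)q_j. \tag{14}$$

Let $N\to\infty$. The $q_j$ grow at most polynomially and $\pi_{N,j}(\lambda)\le\lambda^j/j!$, so the right side of (14) converges to $\sum_je^{-\lambda}\lambda^jq_j/j!$. Among a Poisson($\lambda$) number of random signs, the numbers of pluses and minuses are distributed as $(\theta_1,\theta_2)$. This limit is therefore the right side of (3).

Fatou's lemma, applied to the left side of (14), together with (13) now yields the upper bound in (3). The bound is exact because $\zeta_1,\dots,\zeta_N$ are identically distributed and $(\zeta_1,\dots,\zeta_N)\in M_1(A,B)$. ∎

**Proof of Theorem 3.** Both sides of (4) are homogeneous of degree $2t$ in $X$, and the maximum in (4) is at most $1$ precisely when $X\in M_2(1,1)$. Hence $C^*(t)$ is the supremum of $E|Q(X)|^t$ over $M_2(1,1)$. It remains to apply Theorem 2 with $A=B=c=\lambda=1$. ∎
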